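# Search-and-Learn with Guarantees: Competing with the Best Consistent Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-guided Heuristic Search (PHS) bounds the effort of one search in terms of a given policy and heuristic. The quantity one wants to minimize, however, is the total effort spent on many tasks while the heuristic is being learned. Existing training methods control only surrogates of this quantity. We give a polynomial-time search-and-learn algorithm with a guarantee on the total search loss itself. It applies to A\* and to PHS with any fixed policy. It never trains on a solution: it learns from searches that time out and from randomly sampled edges. If the sampled edges cover those of optimal paths, its search loss is within a factor $O(D)$ of that of the best consistent heuristic in the span of $D$ given features. The expected number of tasks that it fails to solve optimally does not grow with the number of tasks. A second version comes within a factor $1+\varepsilon$ of the best iterative-deepening loss, in any dimension. A variant solves every task of an arbitrary sequence, without coverage, at an additive cost independent of the length of the sequence. By contrast, we show that competing with the best *admissible* linear heuristic, or with the best softmax-linear policy, is as hard as learning DNF formulas.

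## 1 Introduction

We consider a solver that receives many deterministic single-agent tasks from one domain and must learn how to guide its own search. Orseau and Lelis (2021) state the objective as minimizing the total *search loss*, for example the number of node expansions, over all tasks. Their PHS algorithm combines the policy of LevinTS (Orseau et al., 2018) with a heuristic, as in A\* (Hart et al., 1968). It is trained by the Bootstrap process (Jabbari Arfaee et al., 2011), which alternates between searching under a budget and fitting the solutions found.

The guarantees of PHS concern a single search. For learning, Orseau and Lelis approximate the gradient of an upper bound for the policy, and use regression for the heuristic. They suggest that it may be better to learn the heuristic factor directly for the search loss.

Later work has improved the surrogates. Orseau et al. (2023) show that the LevinTS bound is convex for context models, once the solution paths are fixed. Orseau et al. (2026) obtain a convex surrogate for a rerooted search, once both the paths and the search tree are fixed. Ranking and imitation methods (Xu et al., 2009; Bhardwaj et al., 2017; Chrestien et al., 2023) require solved tasks or an expert. Sakaue and Oki (2022) bound the number of tasks needed for generalization, leaving the optimization aside. To our knowledge, no previous result bounds the search loss of the whole process by that of the best heuristic it could have learned.

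Three obstacles stand in the way. The search loss is a discontinuous function of the heuristic. Finding even one solution to train on may take exponential time. Finally, a timeout is ambiguous: the heuristic may be too low on the nodes that were expanded, or too high on a solution path that was never seen.

In this work we remove the ambiguity by testing consistency on sampled edges, and then learn from the timeouts. Given $D$ features and $K$ tasks, our algorithm, Learning from Timeouts (LfT), has the following guarantees.

- Under a coverage assumption with coefficient $C$, its expected total search loss is $O(D)$ times that of the best consistent linear heuristic. It samples $O(DC)$ edges per task and per correction. In expectation, all but $\tilde O(D^3)$ tasks are solved optimally, whatever $K$ is (Theorem 6 and Corollary 7).
- With another update rule, the factor is $1+\varepsilon$ relative to the iterative-deepening loss.
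- On an arbitrary sequence of tasks, a variant solves all of them with essentially the same factors and an additive term independent of $K$ (Theorem 9).

Consistency cannot be weakened to admissibility. For admissible linear heuristics, and also for softmax-linear policies, no polynomial-time algorithm achieves any polynomial factor unless DNF formulas are efficiently learnable (Theorem 11).

Several ingredients have precedents. Consistency is used as a linear constraint in approximate linear programming (Petrik and Zilberstein, 2008) and in potential heuristics (Pommerening et al., 2015). For the latter, Seipp et al. (2015) propose several objectives, one of them based on a model of search effort. Sampling such constraints is due to de Farias and Van Roy (2004), and our coverage assumption is in the style of Kakade and Langford (2002). Raising the heuristic at visited states goes back to Korf (1990), and Tuero et al. (2025) learn subgoals from failed searches.

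## 2 Notation and Background

We mostly follow the notation of Orseau and Lelis (2021). A task is a finitely branching rooted tree with a non-empty set of solution nodes, which are leaves. Expanding a node $n$ generates its children and incurs a loss $\ell(n)\in(0,\infty)$. A node can be tested for being a solution once it is generated, and a returned solution counts as expanded. The *search loss* is the sum of the losses incurred.

The path loss $g(n)$ is the sum of $\ell$ from the root to $n$ inclusive. Infinite paths have infinite loss, so only finitely many nodes have $g$ below any given bound. A policy gives each node a probability $\pi(n)>0$, the product of the conditional probabilities along its path. The policy is arbitrary but fixed. We write $y^+=\max\{y,0\}$. The main text treats trees, and Appendix A adds state pruning for A\*.

### 2.1 Background

Best-First Search (BFS) repeatedly extracts and expands a generated node of least value, with a fixed tie-breaking rule, until it expands a solution. Given a heuristic $h$, we use the value $F(n,h(n))$, where $F$ is one of the rules below. Each rule comes with a cost $c(n,n')\ge 0$ for the edge from $n$ to a child $n'$.

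| Rule | $F(n,y)$ for $y\ge0$ | $c(n,n')$ |
|---|---|---|
| A\* | $g(n)+y$ | $\ell(n')$ |
| PHS$_h$ | $(g(n)+y)/\pi(n)$ | $\ell(n')$ |
| PHS with heuristic factor $\eta=e^{h}$ | $e^y g(n)/\pi(n)$ | $\ln\frac{g(n')/\pi(n')}{g(n)/\pi(n)}$ |

Negative values are clipped, that is, $F(n,y)=F(n,0)$ for $y<0$. Each rule is continuous and non-decreasing in $y$, and satisfies

$$F(n,\,y+c(n,n'))\le F(n',y)\qquad\text{for all }y\in\mathbb R. \tag{1}$$

A solution $n^*$ is *optimal* if it minimizes $F(n^*,0)$. We call this minimum $\varphi^*$. The *allowance* of a node is

$$a(n)=\sup\{y: F(n,y)\le\varphi^*\},$$

with $\sup\emptyset=-\infty$. Thus $F(n,y)\le\varphi^*$ if and only if $y\le a(n)$.

A heuristic is *consistent* if it vanishes at solutions and $h(n)-h(n')\le c(n,n')$ on every edge. For the third rule and $h\geq 0$, this says exactly that the PHS evaluation function is monotone and $\eta=1$ at solutions.

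By (1), a consistent heuristic makes values non-decreasing from parent to child. BFS then expands every node of value below $\varphi^*$ and none of value above it. Counting all ties, as in the analysis of PHS, its search loss is

$$L(h)=\sum_n \ell(n)\,\mathbf 1[h(n)\le a(n)].$$

For a *resolution* $\Delta>0$, our two benchmarks are

$$L_\Delta(h)=\sum_n \ell(n)\,\mathbf 1[h(n)<a(n)+\Delta],\qquad 
\Lambda_\Delta(h)=\sum_n \ell(n)\Big(1+\frac{a(n)-h(n)}{\Delta}\Big)^{+}.$$

On each task, $L_\Delta(h)=L(h)$ for all small enough $\Delta$. Our bound for $L_\Delta$ will depend on $1/\Delta$ only logarithmically.

For A\* with integer losses and a consistent integer-valued $h\ge0$, we have $L_1(h)=L(h)$ and $\Lambda_1(h)=\sum_{j\ge0}L(h+j)$. The latter is the loss of IDA\* (Korf, 1985) with unit threshold increments and a complete last iteration. We therefore call $\Lambda_\Delta$ the *iterative-deepening loss*. If each iteration costs at least twice the previous one, then $\Lambda_1(h)\le 2L(h)$.

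### 2.2 Definition of the Search Problem

Each generated node reveals a feature vector $x(n)\in\mathbb R^D$ of Euclidean norm at most $X$. Since solutions can be recognized, we set $x(n)=0$ at solutions. Let $h_\theta(n)=\theta\cdot x(n)$. We compete with the set $\Theta$ of all $\theta$ such that $\|\theta\|\le W$ and $h_\theta$ is consistent throughout the domain. The algorithm knows $X$ and $W$, but not $\Theta$.

Except in Section 3.1, the $K$ tasks are drawn independently from one distribution. We write $\bar L_\Delta$ and $\bar\Lambda_\Delta$ for the expected benchmarks of one task. The algorithm can also draw independent *probes*, which are random edges of the domain. The *signature* of an edge $(n,n')$ is the pair $(x(n)-x(n'),\,c(n,n'))$. Let $\mu$ be the distribution of the signature of a probe.

**Assumption 1 (Coverage).** Each task has a hidden *reference path*, with at most $d$ edges, from the root to an optimal solution. For every measurable set $A$ of signatures, the expected number of edges of the reference path with signature in $A$ is at most $C\mu(A)$. The bounds $d,C\ge1$ are known.

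The probes need to cover only signatures, which may be far fewer than states.

**Example 2 (Sliding-tile puzzle).** Take a board with $s$ cells, and partition the tiles into groups of at most $p\le s-3$ tiles. For each placement of each group, use as a feature its indicator minus the value of that indicator at the goal. The span contains the Manhattan distance. It also contains the additive pattern databases of these groups (Felner et al., 2004), in the version that ignores the blank.

Use unit edge costs, and let a probe be a random legal move from a uniformly random solvable state. A signature is determined by the positions of one group and of the blank, together with the move. Every possible signature therefore has probability at least $1/(4s^{p+1})$. Assumption 1 holds with $C=4ds^{p+1}$ for *every* task distribution, even one with no easy tasks.

**Example 3 (Tasks of varied difficulty).** Suppose that features and costs depend only on states, and that nodes have at most $b$ children. Tasks are generated by a backward random walk from a solution, which avoids solutions afterwards and whose length is uniform in $\{1,\dots,d\}$. Take the reversed walk as the reference path.

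Let a probe join the root of a fresh task to a uniformly random child. For each $i\le d$, the walk of this task has length $i$ with probability $1/d$, and the probe then reverses its last step with probability at least $1/b$. Summing over $i$ gives $C=bd$.

The reversed walk need not be optimal. In that case Theorem 6 holds with the same proof, taking $\varphi^*$ to be the value of the reference solution and reading "optimal" as "of value at most $\varphi^*$".

## 3 Learning from Timeouts

LfT uses a *learner*, which holds a parameter vector and changes it upon receiving a *correction* $v\in\mathbb R^D$. If the learner holds $\theta_t$ when it receives $v_t$, the *gain* of this correction relative to a vector $\theta^*$ is

$$r_t=v_t\cdot(\theta^*-\theta_t).$$

The next lemma, proved in Section 4, says that a learner cannot receive many corrections unless some of them have small gain.

**Lemma 4 (Two learners).** Let $V>0$ and $\varepsilon\in(0,1)$. There are deterministic learners with the following guarantees, for every sequence of $U$ corrections of norm at most $V$ and every $\theta^*$ with $\|\theta^*\|\le W$.

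(a) The *gradient learner* keeps $\|\theta_t\|\le W$ and satisfies
$$(1-\varepsilon)U\le\sum_t(1-r_t)^+ +\frac{W^2V^2}{4\varepsilon}.$$

(b) The *rescaling learner* satisfies
$$U\le 7(D+1)\sum_t\mathbf 1[r_t<1]+120(D+1)^3\ln\big((W+2)^2(2V+1)\big).$$

The first takes $O(D)$ arithmetic operations per correction. The second runs in time polynomial in $U$, $D$ and the bit length of its inputs.

Set $\sigma=\varepsilon\Delta$ and $\delta=\sigma/d$. An edge $(n,n')$ is *flawed* for $h$ if
$$h(n)-h(n')>c(n,n')+\delta.$$
For a linear heuristic this depends only on the signature. A search with budget $B$ *times out at* $n$ if it extracts $n$ and expanding $n$ would bring its loss above $B$. It then stops without expanding $n$.

**Algorithm 1: Learning from Timeouts.**

```
def LfT(tasks, learner, H, m):
  for task in tasks:
    while True:                       # one round
      h = learner.heuristic()
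      draw m probes
      if no probe is flawed for h: break
      (n, n') = a flawed probe
      learner.correct((x(n') - x(n)) / δ)
    B = uniform(0, H)
    run BFS on task with values F(n, h(n) - σ) and budget B
    if the search timed out at a node n:
      learner.correct(x(n) / (Δ - σ))
```

The random budget makes the probability of a timeout proportional to the search loss, capped at $H$. It also makes the node at which the search stops a sample of where the effort went. If the reference path has no flaw, we can bound the heuristic at that node without knowing the path.

**Lemma 5 (Flawless paths).** Let $h=h_\theta$, and suppose that no edge of the reference path is flawed for $h$. Then every node $n$ extracted by the search of Algorithm 1 satisfies $h(n)\le a(n)+\sigma$, and any solution returned is optimal.

*Proof.* Let $n'$ be a node of the path, and let $y$ be the total edge cost from $n'$ to its last node $n^*$. Summing over at most $d$ edges and using $h(n^*)=0$ gives $h(n')\le y+\sigma$. Applying (1) along these edges,
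$$F(n',h(n')-\sigma)\le F(n',y)\le F(n^*,0)=\varphi^*.$$
Before each extraction, the queue contains a node of the path. Hence each extracted node has value at most $\varphi^*$, which is the first claim. A solution $n$ has value $F(n,-\sigma)=F(n,0)$, which gives the second. ∎

We can now state the main result. A *failure* is a task for which no optimal solution is returned.

**Theorem 6 (LfT upper bound).** Suppose that Assumption 1 holds. Let $H,\Delta>0$, let $\theta^*\in\Theta$, and write $h^*=h_{\theta^*}$. Consider the following two settings.

(a) Use the gradient learner, with $\varepsilon\le1/8$ and $m=\lceil C(1+4WX/\Delta)/\varepsilon\rceil$. Define
$$N_a=\frac{W^2X^2d^2}{\varepsilon^3\Delta^2},\qquad T=(1+5\varepsilon)\,K\bar\Lambda_\Delta(h^*)+2N_aH.$$

(b) Use the rescaling learner, with $\varepsilon=1/2$ and $m=\lceil14(D+1)C\rceil$. Define
$$N_b=120(D+1)^3\ln\!\Big((W+2)^2\Big(1+\frac{8Xd}{\Delta}\Big)\Big),\qquad T=14(D+1)\,K\bar L_\Delta(h^*)+2N_bH.$$

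In each setting, the expected total search loss of LfT is at most $T$, the expected number of failures is at most $T/H$, and the expected number of probes is at most $m(K+T/H)$.

*Proof.* All corrections have norm at most $V=2Xd/(\varepsilon\Delta)$. With this value, the additive terms of Lemma 4 are $N_a$ and $N_b$. Let $\psi(r)=(1-r)^+$ in setting (a), and $\psi(r)=\mathbf 1[r<1]$ in setting (b). We call $\psi(r_t)$ the *penalty* of a correction. Let $U_{\rm p}$ and $U_{\rm t}$ count the corrections caused by probes and by timeouts, and let $U=U_{\rm p}+U_{\rm t}$.

*Step 1: probes cause no penalty.* Since $h^*$ is consistent, the correction for a flawed edge has gain
$$\frac{(h(n)-h(n'))-(h^*(n)-h^*(n'))}{\delta}>1.$$

A timeout at $n$ has gain $(h^*(n)-h(n))/(\Delta-\sigma)$. Its penalty is at most $\psi_{\max}$, where $\psi_{\max}=1+4WX/\Delta$ in (a) and $\psi_{\max}=1$ in (b). As $U_{\rm t}\le K$, Lemma 4 gives a deterministic bound on $U$. The number of rounds, $K+U_{\rm p}$, is therefore bounded too.

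*Step 2: timeouts measure the search loss.* Fix a task and the heuristic used on it. Let $n_1,n_2,\dots$ be the nodes that the search would extract with no budget. Let $S_j=\sum_{i\le j}\ell(n_i)$, and let $S\le\infty$ be their total loss. The search times out at $n_j$ exactly when $S_{j-1}\le B<S_j$. Thus

$$\Pr[\text{timeout at }n]\le\frac{\ell(n)}H,\qquad \Pr[\text{timeout}]=\frac{\min\{S,H\}}H. \tag{2}$$

The loss incurred is at most $\min\{S,H\}$. Summing over tasks, the expected total search loss is at most $H\,\mathbb E U_{\rm t}$.

*Step 3: undetected flaws are rarer than detected ones.* Call a task *bad* if its reference path has an edge that is flawed for the heuristic used on it. Condition on the history at the start of a round, and let $p$ be the probability that one probe is flawed. The round makes a probe correction with probability
$$1-(1-p)^m=p\sum_{i=0}^{m-1}(1-p)^i\ge mp(1-p)^m.$$
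The next task is independent of the history and of the probes. By Assumption 1, the round attempts a bad task with probability at most $(1-p)^mCp$. Summing over rounds,

$$\mathbb E[\text{number of bad tasks}]\le\frac Cm\,\mathbb E U_{\rm p}. \tag{3}$$

*Step 4: the remaining penalties are bounded by the benchmark.* On a task that is not bad, Lemma 5 shows that a timeout at $n$ has gain at least $(h^*(n)-a(n)-\sigma)/(\Delta-\sigma)$. Since $\psi$ is non-increasing, (2) bounds the expected penalty of this task by $\Psi/H$, where
$$\Psi=\sum_n\ell(n)\,\psi\Big(\frac{h^*(n)-a(n)-\sigma}{\Delta-\sigma}\Big),\qquad \psi(+\infty)=0.$$
This quantity does not depend on the learner's heuristic. It equals $\Lambda_\Delta(h^*)/(1-\varepsilon)$ in (a), and $L_\Delta(h^*)$ in (b). Adding the bad tasks by (3),

$$\mathbb E\sum_t\psi(r_t)\le\frac{K\,\mathbb E\Psi}{H}+\frac{\psi_{\max}C}{m}\,\mathbb EU. \tag{4}$$

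*Step 5: solving for $\mathbb EU$.* In (a), Lemma 4 and (4) give
$$(1-2\varepsilon)\,\mathbb EU\le\frac{K\bar\Lambda_\Delta(h^*)}{(1-\varepsilon)H}+N_a.$$
For $\varepsilon\le1/8$ we have $(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon\ge1/(1+5\varepsilon)$. In (b), they give
$$\mathbb EU\le 7(D+1)\frac{K\bar L_\Delta(h^*)}H+\frac12\,\mathbb EU+N_b.$$
In both settings it follows that $\mathbb EU\le T/H$.

Step 2 now bounds the search loss. By Lemma 5, each failure is a timeout or a bad task. By (3) and $m\ge C$, the expected number of failures is at most $\mathbb EU$. Finally, each round draws $m$ probes. ∎

**Corollary 7 (Boundedly many failures).** Under the conditions of Theorem 6, let $R>0$.

(a) If $R\ge\bar\Lambda_\Delta(h^*)$ and $H=\varepsilon KR/N_a$, the expected total search loss is at most $(1+7\varepsilon)KR$. The expected number of failures is at most $2N_a/\varepsilon$.

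(b) If $R\ge\bar L_\Delta(h^*)$ and $H=7(D+1)KR/N_b$, the expected total search loss is at most $28(D+1)KR$. The expected number of failures is at most $4N_b$.

*Proof.* Substitute $H$ in Theorem 6. ∎

These bounds involve neither the size of the trees nor the loss of the initial, uninformed search. Knowing $R$ is not essential. With unit losses and $N\in\{N_a,N_b\}$ as appropriate, the choice $H=\varepsilon K/N$ adds $2\varepsilon$ expansions per task to the leading term, and $T/H$ is still independent of $K$.

The corollary also gives a guarantee at test time. Choose one of the $K$ tasks uniformly, keep the heuristic used on it, and run the same search on a fresh task with budget $H$. Each task was independent of its heuristic, and Step 2 bounds $\min\{S,H\}$. Hence in setting (b) the expected loss is at most $28(D+1)R$, and the failure probability is at most $4N_b/K$.

**Example 8 (Regression can be exponentially worse).** Use A\* with unit losses on a binary tree of depth $d\ge2$. Each task has one uniformly random solution leaf. Let $x_1(n)$ be $d$ minus the depth of $n$. Let $e(n)$ count the positions where the actions leading to $n$ differ from those of the solution, and set
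$$x_2(n)=x_1(n)+e(n)-\mathbf 1[n\text{ is the root}].$$

Least-squares regression of the remaining distance along solution paths has the unique minimizer $h=x_1$. This heuristic carries no information about the solution, so A\* needs $\Omega(2^d)$ expansions on average, however many solved tasks were supplied.

On the other hand, $x_2$ is consistent and $L_1(x_2)=d+1$. Let a probe be a random edge of a two-step random walk from a fresh root. Solution paths have only two signatures, each of probability at least $1/4$, so $C=4d$. Corollary 7(b) gives $O(d)$ expansions per task and $O(\log d)$ failures in total, in expectation.

### 3.1 Arbitrary Sequences of Tasks

We now drop Assumption 1 and require every task to be solved. The *baseline* is BFS with $h=0$, which returns an optimal solution. For the PHS rules its loss is at most $g(n^*)/\pi(n^*)$ (Orseau and Lelis, 2021, Corollary 2).

Modify LfT so that it draws no probes. After a timeout at $n$, it solves the task with the baseline. If the path found has a flawed edge, it sends the correction for that edge. Otherwise it sends the correction for $n$.

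**Theorem 9 (Arbitrary tasks).** Fix any $K$ tasks on each of which the baseline has loss at most $H_0$ and returns a path with at most $d$ edges. The modified algorithm solves all of them. For every $\theta^*\in\Theta$, its expected total search loss is at most $(1+H_0/H)\,T$. Here $T$ is as in Theorem 6, with $K\bar\Lambda_\Delta$ and $K\bar L_\Delta$ replaced by sums over the tasks.

*Proof.* Take the baseline's paths as reference paths. Each timeout causes exactly one correction. By Step 2, the expected total loss is at most $(H+H_0)\,\mathbb EU$.

Edge corrections have no penalty by Step 1. The other corrections are sent only when the reference path is flawless. Step 4 therefore gives (4) without its last term and with a sum over the tasks. Step 5 gives $\mathbb EU\le T/H$. ∎

With $H=H_0/\varepsilon$, the factors are again $1+O(\varepsilon)$ and $O(D)$. The additive term equals the cost of a number of baseline searches that does not depend on $K$.

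## 4 Learning the Heuristic

We now construct the two learners. The first is online gradient descent (Zinkevich, 2003).

*Proof of Lemma 4(a).* Let $\theta_1=0$ and $\alpha=2\varepsilon/V^2$. Let $\theta_{t+1}$ be the projection of $\theta_t+\alpha v_t$ onto the ball of radius $W$. Then
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\alpha r_t+\alpha^2V^2.$$
Summing gives $\sum_tr_t\le W^2V^2/(4\varepsilon)+\varepsilon U$. The claim follows from $1\le r_t+(1-r_t)^+$. ∎

The second learner uses the higher-rank rescaling that Dadush et al. (2020) and Hoberg and Rothvoss (2017) introduced for linear feasibility. We need to show that it tolerates wrong constraints. The resulting factor has the same order as the offline $(D+1)$-approximation for the number of violated linear inequalities (Amaldi and Kann, 1998).

Let $q=D+1$ and $J=16q^2$. The learner keeps a positive definite $q\times q$ matrix $M$, initially the identity, and a vector $w\in\mathbb R^q$, initially zero. Write $z=M^{-1}w$ and $\|y\|_M^2=y^\top My$. An *update* with a non-zero vector $u$ such that $z\cdot u\le0$ has two steps.

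1. Multiply $u$ by a positive number so that $3/4\le\|u\|^2_{M^{-1}}\le1$, and add it to $w$.
2. If this is the $J$-th update of the current *phase*, add $\frac1J\sum uu^\top$ to $M$, summing over the scaled vectors of the phase. Then set $w=0$ and begin a new phase.

Before announcing a parameter, the learner updates with any of the $2D$ *box vectors* $u=(\pm e_i,W+1)$ that satisfies $z\cdot u\le0$, until none does. At that point $z_q>0$, and it announces $\theta=(z_1,\dots,z_D)/z_q$. Note that $|\theta_i|<W+1$.

On receiving a correction $v$, it updates with $u=(v,-\beta)$, where $\beta=(\lfloor2v\cdot\theta\rfloor+1)/2$. Since $v\cdot\theta<\beta\le v\cdot\theta+1/2$, we have $z\cdot u<0$, as required.

*Proof of Lemma 4(b).* Let $z^*=(\theta^*,1)$ and $\gamma=1/((2V+1)(W+2))$. Call an update *good* if $u\cdot z^*\ge\gamma\|u\|$. This property is unaffected by scaling.

Box vectors are good, since $u\cdot z^*\ge1$ and $\|u\|\le W+2$. For a correction of gain at least 1, we have $\lambda:=u\cdot z^*=v\cdot\theta^*-\beta\ge1/2$. It follows that
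$$\|u\|\le V+|\beta|\le V+VW+\lambda\le\lambda/\gamma,$$
so this update is good too. Hence at most $E=\sum_t\mathbf 1[r_t<1]$ updates are not good.

Consider a complete phase $j$, with $E_j$ updates that are not good, which changes $M$ to $M'$. Since $z\cdot u\le0$, each update increases $\|w\|_{M^{-1}}^2$ by at most 1. Just before the reset, $\|w\|_{M^{-1}}\le\sqrt J$.

Let $y$ be any vector with $\|y-z^*\|\le\gamma$. Then $y\cdot u\ge0$ for good updates, and $|y\cdot u|\le\|y\|_M$ for all updates. Summing over the phase,
$$\sum_u|y\cdot u|=y\cdot w+2\sum_{u:\,y\cdot u<0}|y\cdot u|\le\|y\|_M(\sqrt J+2E_j).$$
Therefore

$$\|y\|_{M'}^2=\|y\|_M^2+\frac1J\sum_u(y\cdot u)^2\le\|y\|_M^2\exp\Big(\frac1{4q}+\frac{2E_j}J\Big). \tag{5}$$

On the other hand, $\det(I+Q)\ge1+\operatorname{tr}Q$ for positive semidefinite $Q$, so
$$\frac{\det M'}{\det M}\ge1+\frac1J\sum_u\|u\|^2_{M^{-1}}\ge\frac74.$$

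After $P$ complete phases, $M$ thus has a unit eigenvector $e$ with eigenvalue at least $(7/4)^{P/q}$. One of the two vectors $y=z^*\pm\gamma e$ satisfies $|y\cdot e|\ge\gamma$, and both have norm at most $W+2$. Applying (5) to that vector in every phase,
$$\gamma^2(7/4)^{P/q}\le\|y\|_M^2\le(W+2)^2\exp\Big(\frac P{4q}+\frac{2E}J\Big).$$

Put $\Gamma=\ln((W+2)/\gamma)\ge\ln4$. As $\ln(7/4)-1/4>0.3$, we obtain $0.3P\le2q\Gamma+2qE/J$. Using $q\ge2$, the number of updates is at most
$$(P+1)J\le\tfrac{20}3qE+\tfrac{320}3q^3\Gamma+16q^2\le7qE+120q^3\Gamma.$$
This holds at every moment. It shows that the loops over box vectors terminate, and it bounds $U$.

For the running time, the scaling factors can be chosen as binary numbers with four significant bits. We have $I\preceq M\preceq2^PI$, and each $\beta$ is a half-integer with $|\beta|\le V\sqrt D(W+1)+1$. All numbers therefore have polynomial bit length. ∎

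## 5 Lower Bounds

We first observe that some dependence on $C$, and the additive term of Theorem 9, are unavoidable.

**Example 10 (A shared lock).** Let all tasks be the same binary tree of depth $d$, with unit losses and one uniformly random solution leaf. The features are the remaining depth and the indicators of the actions taken at each level, zeroed at the solution. The remaining depth plus the number of wrong actions is a consistent linear heuristic for A\*, with $L_1=\Lambda_1=d+1$.

Uniformly random edges give $C=2^{d+1}$, and we can take $H_0=2^{d+1}$. An expansion or a probe tests at most two leaves and reveals nothing else about the solution. Every algorithm thus needs at least $2^{d-2}$ such operations in expectation before it solves any task.

The next result shows why we compete with consistent heuristics and keep the policy fixed. It applies to any algorithm, whether or not it uses best-first search.

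**Theorem 11 (Hardness for admissible heuristics and for policies).** For each $s$ there is a family of task distributions with unit losses, branching factor 2, depth $s(s+1)$, one solution per task, and $2s^2+1$ binary features. For each distribution in the family:

(a) some admissible linear heuristic, with integer weights of size $O(s^2)$, lets A\* solve every task within $6s^2$ expansions;

(b) some policy whose logits are linear in the features lets LevinTS do the same.

Suppose that a randomized algorithm runs in time polynomial in $s$, receives solved tasks from any one of these distributions, and solves a fresh task with probability at least $1/2$. Then DNF formulas are PAC learnable in polynomial time.

Solved tasks suffice to simulate probes with $C=s(s+1)$, so coverage does not help here. Polynomial-time learning of DNF is ruled out by the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016), and also by local pseudorandom generators with arbitrary polynomial stretch (Daniely and Vardi, 2021).

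*Proof.* By complementing and padding, it suffices to learn a CNF formula $\Phi$ with $s$ clauses on $s$ variables. Let $P_+$ and $P_-$ be distributions on its satisfying and falsifying assignments. Each triple $(\Phi,P_+,P_-)$ defines one task distribution.

*The tasks.* A task has $s$ stages. For each stage, draw one assignment from $P_+$ and one from $P_-$, and place them left and right by a fair coin. All draws are independent.

The root is a *fork* of stage 1. Each of the two children of a fork begins a chain of nodes labelled $(\xi,1),\dots,(\xi,s)$, where $\xi$ is the assignment on that side. Each chain node has two children: a non-solution leaf and its *successor*. The successor of $(\xi,s)$ is a fork of the next stage, or an *end leaf* after stage $s$. The solution is the end leaf reached by always taking the satisfying side.

The node $(\xi,i)$ has one constant feature. For each clause index $i'$ and each literal, it also has a feature indicating that $i'=i$ and that $\xi$ makes the literal true. All other nodes have zero features. The number $t(n)$ of true literals in clause $i$ is then linear in $x(n)$. Chain nodes on the solution path have $t\ge1$, while each falsifying chain contains a node with $t=0$.

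*Part (a).* Take $h(n)=3s^2(1-t(n))$ at chain nodes and $h=0$ elsewhere. After clipping, $h$ is zero on the solution path, so it is admissible. Since $g(n^*)=s(s+1)+1\le3s^2$, no node with $t=0$ is expanded.

The search therefore never passes through a falsifying chain. It expands at most $s$ forks, $2s^2$ chain nodes, their $2s^2$ leaves, and the solution. This is at most $6s^2$ nodes.

*Part (b).* Let the policy be uniform at forks. At a chain node, give logit $3s(2t(n)-1)$ to the successor and logit 0 to the leaf. Then $\pi(n^*)\ge2^{-s}(1-s^2e^{-3s})\ge2^{-s-1}$, so
$$g(n^*)/\pi(n^*)\le3s^2\,2^{s+1}<e^{3s}.$$
The successor of a node with $t=0$ has $g/\pi\ge e^{3s}$ and is never expanded. The same count applies.

*The reduction.* Let $\tau$ bound the running time of the algorithm. We may assume that it tests the node it returns, and that $s$ is large enough for $2^{-s}\le1/(4\tau)$.

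Define a *guess* as follows. Run the algorithm for $\tau$ steps on solved tasks and a fresh tree, answering "no" to every solution test in that tree. Choose $i\in\{1,\dots,\tau\}$ uniformly, and output the $i$-th node tested in that tree, if there is one. This run agrees with the real one until the solution is first tested. The guess is therefore correct with probability $p_0\ge1/(2\tau)$.

Let $p_j$ be the probability of a correct guess when, in the fresh tree, the wrong-side assignments of stages $1,\dots,j$ are drawn from $P_+$ instead of $P_-$. For $j=s$, the tree is independent of the designated solution, so $p_s\le2^{-s}$.

To classify an assignment $\xi$, choose a stage $j$ uniformly and put $\xi$ on its wrong side. Draw the wrong sides of earlier stages from $P_+$ and those of later stages from $P_-$. Answer "falsifying" exactly when the guess is correct. The probability of this answer under $\xi\sim P_-$ exceeds that under $\xi\sim P_+$ by
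$$\frac1s\sum_{j=1}^s(p_{j-1}-p_j)=\frac{p_0-p_s}s\ge\alpha:=\frac1{4\tau s}.$$

Now take any distribution of labelled examples, with conditionals $P_+$ and $P_-$. If the probability of a positive label differs from $1/2$ by more than $\alpha/4$, a constant classifier has accuracy at least $1/2+\alpha/4$. Otherwise both conditionals can be sampled by rejection. The classifier above then has accuracy at least $1/2+\alpha/2$ on their balanced mixture, and at least $1/2+\alpha/4$ on the given distribution.

Fix its samples and coins polynomially many times, add the two constant classifiers, and select the best on a validation set. With high probability this gives accuracy at least $1/2+\alpha/8$. By Schapire (1990), a polynomial-time learner with inverse-polynomial advantage under every distribution yields a polynomial-time PAC learner. ∎

## 6 Conclusion

We gave an efficient search-and-learn algorithm whose total search loss competes with that of the best consistent linear heuristic, for A\* and for PHS with a fixed policy. Under coverage it needs no solved task, and without coverage the cost of learning is additive. The same goal is as hard as learning DNF once the comparator may be merely admissible or may include a softmax-linear policy.

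Our benchmarks count all ties against the comparator, and they do not cover the non-monotone rules of PHS\* and Weighted A\*. We have not evaluated LfT experimentally. It remains open whether a polynomial-time algorithm can reduce the factor $O(D)$ for $L_\Delta$ to a constant.

## Appendix A: LfT with State Pruning

Suppose that losses, features, successors and the solution test depend only on the state of a node. Let LfT run A\* with the unclipped values $g+h$, discarding at no loss any node whose state has already been expanded. Let $g^*(s)$ be the least path loss of a reachable state $s$. Set $a(s)=\varphi^*-g^*(s)$, and let the benchmarks sum over states instead of nodes. For consistent $h$, the quantity $L(h)$ is now the loss of A\* on the state graph, counting ties.

The learner's heuristic may be inconsistent, but re-expansions are not needed. The argument is that of Valenzano et al. (2014), who bound the error of A\* by the inconsistency along one optimal path.

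**Theorem 12 (LfT bound with state pruning).** With these definitions, Theorems 6 and 9 and Corollary 7 hold, provided that a solution of path loss at most $\varphi^*+\sigma$ is not counted as a failure.

For integer losses and $\Delta\le1$, such a solution is optimal.

*Proof.* Each state is expanded at most once, so (2) holds for states. It remains to replace Lemma 5.

Let $s_0,\dots,s_e$ be the states of a flawless reference path, with path losses $g_0,\dots,g_e=\varphi^*$. They are distinct, because the path is optimal and losses are positive. Flawlessness says that $g_i+i\delta+h(s_i)$ is non-decreasing in $i$. We show by induction on time that whenever $s_i$ is expanded, its node has path loss at most $g_i+i\delta$.

Let $j$ be the least index such that $s_j$ has not been expanded. The queue contains a node with state $s_j$ and path loss at most $g_j+j\delta$. It is the root if $j=0$, and otherwise a child of the node that expanded $s_{j-1}$. The next node $n$ that is extracted and not discarded therefore satisfies
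$$g(n)+h(n)\le g_j+j\delta+h(s_j)\le g_i+i\delta+h(s_i)\qquad\text{for all }i\ge j.$$

If the state of $n$ is some $s_i$, then $i\ge j$, and cancelling $h(s_i)$ completes the induction. For any such extracted $n$, taking $i=e$ gives $g(n)+h(n)\le\varphi^*+\sigma$. Hence $h(n)\le a(s)+\sigma$, where $s$ is the state of $n$, and a returned solution has path loss at most $\varphi^*+\sigma$. The remaining steps are unchanged. ∎
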